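\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A PTAS for the recoverable robust shortest path problem in acyclic digraphs when the continuous budget is $O(\OPT)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the recoverable robust shortest path problem in acyclic digraphs, where the total deviation of the second-stage arc costs is limited by a continuous budget~$\Gamma^c$. The problem is known to admit no constant approximation ratio unless $\mathrm{P}=\mathrm{NP}$. It is shown that, for every fixed $\eps>0$, a solution of cost at most $(1+\eps)\OPT+\eps\Gamma^c$ can be found in polynomial time. The result covers the three standard neighborhoods, and the recovery parameter is part of the input and is never exceeded. A polynomial time approximation scheme follows whenever $\Gamma^c$ is at most a constant multiple of $\OPT$. The algorithm rests on a sparsification theorem for acyclic digraphs. Any family of length-bounded $s$-$t$ paths can be replaced by $\mathrm{poly}(1/\eps)$ paths obeying the same length bound, so that the fraction of paths on each arc grows by at most $\eps$ and the mean cost by a factor of at most $1+\eps$. Two limits are also established. There is no efficient approximation scheme unless $\mathrm{FPT}=\mathrm{W}[1]$. Under a discrete budget of two deviating arcs, the problem is strongly NP-hard, and NP-hard to approximate within any factor below~2, even in layered arc series-parallel digraphs.
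\end{abstract}

\section{Introduction}

Recoverable robustness, due to Liebchen et al.~\cite{LLMS09}, is a model of planning in which a complete solution is first bought at known costs and may be repaired, to a limited extent, once the uncertain costs become known. The objective is the first-stage cost plus the worst-case cost of the repaired solution. The uncertain costs are usually described by intervals, together with a budget that excludes scenarios in which everything goes wrong at once. A \emph{discrete budget}~$\Gamma^d$~\cite{BS03} bounds the number of deviating costs, and a \emph{continuous budget}~$\Gamma^c$~\cite{NO13} bounds the sum of the deviations.

The shortest path version of the model was first studied by B\"using~\cite{B12}, who showed that it is not approximable in general digraphs even without a budget. Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ} proved that the problem without a budget is polynomially solvable in acyclic digraphs. They singled out the budgeted problem in acyclic digraphs as the main open question. For the continuous budget, they gave a mixed integer program with $m+1$ recovery paths, where $m$ is the number of arcs, and approximation algorithms with data-dependent ratios $1/\alpha$, $1/\beta$ and $1/(1-\gamma)$. The first ratio is small when the intervals are narrow, and the second when the budget is close to the sum of all interval widths. The third applies when $\Gamma^c$ is at most a fraction $\gamma<1$ of the cost of the computed solution.

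The later results are mostly negative. Under the continuous budget, the problem is strongly NP-hard in layered digraphs. In general acyclic digraphs it is approximable within~$m$, but within no constant unless $\mathrm{P}=\mathrm{NP}$~\cite{JKZb}. A polynomial algorithm is known for representatives selection, that is, for a chain of bundles of parallel arcs~\cite{JKZd}. Under the discrete budget, even this special case is weakly NP-hard~\cite{GLW22}. The discrete problem is not approximable in layered digraphs~\cite{JKZb}, and for two of the neighborhoods it is $\Sigma_3^p$-hard in general digraphs~\cite{JKZc}. Strengthening the weak NP-hardness for series-parallel digraphs is posed as an open problem in~\cite{JKZb}.

In this paper, we give a positive result for all acyclic multidigraphs under the continuous budget. For every fixed $\eps>0$, we compute in polynomial time a first-stage path of total cost at most
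\begin{equation}
(1+\eps)\OPT+\eps\Gamma^c. \label{guar}
\end{equation}
No assumption is made on the intervals or on the recovery parameter, and the recovery constraint is met exactly. We thus get a polynomial time approximation scheme (PTAS) for the instances with $\Gamma^c\leq\lambda\,\OPT$, for any constant~$\lambda$. In particular, for every fixed $\gamma<1$ the ratio $1/(1-\gamma)$ of~\cite{JKZ} becomes $1+\eps$. Hence the inapproximability proved in~\cite{JKZb} needs budgets that exceed the optimum by an unbounded factor. By the results quoted above, neither the additive term in~(\ref{guar}) nor acyclicity can be dropped. The exponent of our running time is a large polynomial in $1/\eps$, and we show that it must depend on~$\eps$ unless $\mathrm{FPT}=\mathrm{W}[1]$. We also show that (\ref{guar}) has no analogue for the discrete budget unless $\mathrm{P}=\mathrm{NP}$. This proof gives strong NP-hardness in series-parallel digraphs, which answers the question from~\cite{JKZb}.

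The main step is to bound the number of recovery paths that have to be prepared. By Carath\'eodory's theorem, $m+1$ paths suffice for an exact solution~\cite{HKW15,BK17,JKZ}. Random sampling~\cite{A94,LY94} preserves the load of every arc up to $\eps$ with $O(\eps^{-2}\log m)$ paths, but this leads only to a quasi-polynomial algorithm. Ordinary flow rounding needs only $O(1/\eps)$ paths, but it recombines them and so violates the recovery constraint. That constraint is a bound on the length of each path, and length-bounded flows lack the integrality property of ordinary flows~\cite{BEH10}. We prove that in acyclic digraphs $\mathrm{poly}(1/\eps)$ paths suffice nevertheless, whatever the size of the graph. The proof borrows three classical devices: repeated halving from discrepancy theory~\cite{MWW93}, linear grouping from bin packing~\cite{FL81}, and the moving knife from fair division~\cite{DS61}.

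The rest of the paper has the following structure. Section~\ref{secdef} states the problem. Section~\ref{secsparse} proves the sparsification theorem and can be read independently of the robust model. Section~\ref{seccont} contains the approximation scheme and the lower bound on its running time. Section~\ref{secdisc} treats the discrete budget.

\section{Recoverable robust shortest path problem}
\label{secdef}

We follow the notation of~\cite{JKZ}. Let $G=(V,A)$ be an acyclic multidigraph with $m\geq 2$ arcs and two distinguished nodes $s$ and~$t$. We assume that every node lies on an $s$-$t$ path and that the nodes are numbered in a topological order. Paths are identified with their arc sets, and $\Phi$ is the set of all $s$-$t$ paths. For a vector $a$ indexed by arcs, we write $a(P)=\sum_{e\in P}a_e$. Given $X\in\Phi$ and an integer \emph{recovery parameter} $k$, $0\le k\le m$, the neighborhood $\Phi(X,k)$ is one of
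\begin{align*}
\Phi^{\mathrm{incl}}(X,k)&=\{Y\in\Phi : |Y\setminus X|\leq k\},\\
\Phi^{\mathrm{excl}}(X,k)&=\{Y\in\Phi : |X\setminus Y|\leq k\},\\
\Phi^{\mathrm{sym}}(X,k)&=\{Y\in\Phi : |Y\setminus X|+|X\setminus Y|\leq k\}.
\end{align*}
Each arc $e$ has a first-stage cost $C_e$, a nominal second-stage cost $\hat c_e$ and a maximum deviation~$\Delta_e$. These numbers and the budgets are nonnegative and rational. A \emph{scenario} is a vector $S=(c^S_e)_{e\in A}$ with $c_e^S\in[\hat c_e,\hat c_e+\Delta_e]$. The two budgeted scenario sets are
\[
\cU(\Gamma^c)=\Big\{S:\sum_{e\in A}(c^S_e-\hat c_e)\leq\Gamma^c\Big\},\qquad
\cU(\Gamma^d)=\big\{S:|\{e: c^S_e>\hat c_e\}|\leq\Gamma^d\big\}.
\]
For a scenario set $\mathbb{U}$, the problem is
\[
\textsc{Rec Rob SP}:\quad \OPT=\min_{X\in\Phi}F(X),\qquad
F(X)=C(X)+\max_{S\in\mathbb{U}}\ \min_{Y\in\Phi(X,k)}c^S(Y).
\]

A digraph is \emph{layered} if its nodes can be arranged in layers so that every arc leads to the next layer. All $s$-$t$ paths then have the same number of arcs, and so
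\begin{equation}
\Phi^{\mathrm{incl}}(X,k)=\Phi^{\mathrm{excl}}(X,k)=\Phi^{\mathrm{sym}}(X,2k). \label{layered}
\end{equation}
A multidigraph is \emph{arc series-parallel} if it can be built from single arcs by series and parallel compositions. Table~\ref{tab} collects our results.

\begin{table}[ht]
\centering
\small
\caption{Results for \textsc{Rec Rob SP}. Each holds for all three neighborhoods.}
\label{tab}
\medskip
\begin{tabular}{l|l|l}
\hline
Budget & Multidigraph & Result\\ \hline\hline
any $\Gamma^c$ & acyclic & bound~(\ref{guar}) in $m^{O(\eps^{-35})}$ time (Theorem~\ref{thmmain})\\ \hline
$\Gamma^c\le\lambda\,\OPT$ & acyclic & PTAS for each fixed $\lambda$ (Corollary~\ref{corptas})\\ \hline
$\Gamma^c\le\OPT$ & layered & no efficient PTAS unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thmw1})\\ \hline
$\Gamma^d=2$ & layered arc & strongly NP-hard,\\
 & series-parallel & no ratio below 2 unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thmdisc})\\ \hline
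\end{tabular}
\end{table}

\section{Sparsification of length-bounded paths in acyclic multidigraphs}
\label{secsparse}

In this section, every arc of $G$ has a \emph{length} $\ell_e\in\mathbb{R}$, of any sign, and a \emph{cost} $c_e\geq0$. We fix a bound $L\in\mathbb{R}$ and call an $s$-$t$ path $Y$ \emph{short} if $\ell(Y)\leq L$. A \emph{list} is a nonempty sequence $\cY=(Y_1,\dots,Y_N)$ of $s$-$t$ paths, with repetitions allowed. Its \emph{load} on an arc $e$ and its \emph{mean cost} are
\[
y_e(\cY)=\frac{|\{i: e\in Y_i\}|}{N},\qquad \bar c(\cY)=\frac1N\sum_{i=1}^N c(Y_i)=\sum_{e\in A}c_e\,y_e(\cY).
\]

We will show that a long list of short paths can be roughly halved with an error of $N^{-\Omega(1)}$. These errors form a convergent series, so halving can be repeated until a constant number of paths remains. One halving has three steps. We first give every path some slack, at a scale that depends on the path. We next find many subpaths with common end nodes. Finally, we keep half of the paths and reroute those subpaths by flow rounding. The slack absorbs the resulting changes of length.

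Acyclicity is used in two ways. First, replacing a $u$-$v$ subpath of a path with any $u$-$v$ path gives a path. Second, say that a $u$-$v$ path \emph{spans} an arc if the tail $w$ of the arc satisfies $u\leq w<v$. Then a path spans all its own arcs, and arc-disjoint subpaths of one path span no common arc.

Until the end of Lemma~\ref{lemhalf}, we fix a list $\cY=(Y_1,\dots,Y_N)$ of short paths, write $\bar c=\bar c(\cY)$, and put
\[
q=\lfloor N^{1/35}\rfloor,\qquad g=2q^3,\qquad R=gq,\qquad M=gR^2q^3=8q^{14}.
\]
We assume that $q\geq q_0$, where $q_0\geq 12800$ is a sufficiently large absolute integer constant.

\subsection{Creating slack}

A path between any two nodes is \emph{cheap} if its cost is at most $g\bar c/M$. Let $d(u,v)$ be the minimum length of a cheap $u$-$v$ path, with $d(u,v)=+\infty$ if there is none. For a $u$-$v$ path $P$, define
\[
\gain(P)=\max\{0,\ \ell(P)-d(u,v)\}.
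\]
Let $x_i$ be the largest number $x$ such that $Y_i$ has $M$ nonempty arc-disjoint subpaths of gain at least~$x$. If $Y_i$ has fewer than $M$ arcs, we put $x_i=0$. In both cases $x_i\ge 0$, and $Y_i$ does not have $M$ arc-disjoint subpaths of gain greater than~$x_i$.

\begin{lem}
\label{lemslack}
One can replace some subpaths of each $Y_i$ with other paths, called \emph{shortcuts}, so that the resulting $s$-$t$ paths $Y_i'$ have the following properties.
\begin{enumerate}
\item[(a)] $\ell(Y'_i)\leq L-Mx_i/R$ for every $i$.
\item[(b)] Every arc lies on at most $N/q$ shortcuts, and the total cost of all shortcuts is at most $N\bar c/q$.
\item[(c)] The unreplaced portions of the paths can be partitioned into at most $5NM$ subpaths in total, called \emph{segments}. If a segment of $Y_i'$ has two or more arcs, then each of its subpaths $P$ satisfies $\gain(P)\leq x_i$ and $c(P)\leq\bar c/M$.
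\end{enumerate}
\end{lem}
\begin{proof}
The paths with $x_i=0$ are left unchanged. In every other path, fix $M$ arc-disjoint subpaths of gain at least $x_i$ and divide them, in their order along the path, into $R$ consecutive \emph{blocks} of $M/R$ subpaths. We proceed in rounds $j=1,\dots,R$. In round~$j$, among the paths not yet chosen, we choose the $\lceil N/R\rceil$ paths whose $j$-th block ends earliest in the topological order, or all of them if fewer remain. In each chosen path, we replace every subpath of the $j$-th block with a shortest cheap path between the same nodes. Every path with $x_i>0$ is chosen exactly once, which gives~(a).

Suppose that $Y$ is chosen in round $j$ and $Z$ in round $j'>j$. The $j$-th block of $Y$ ends no later than the $j$-th block of~$Z$, and hence no later than the $j'$-th block of $Z$ begins. Thus shortcuts from different rounds have no common arc, and every arc lies on at most $\lceil N/R\rceil\leq N/q$ shortcuts. The shortcuts of one path cost at most $(M/R)\,g\bar c/M=\bar c/q$. This proves~(b).

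For~(c), scan each original path $Y_i$ from $s$ to $t$. Extend the current subpath as long as it costs at most $\bar c/M$ and contains no subpath of gain greater than~$x_i$. When the next arc would violate one of these conditions, make this arc a \emph{separator} and start a new subpath after it. By the choice of $x_i$, at most $M-1$ separators of $Y_i$ are caused by the gain. Since all the paths together cost $N\bar c$, at most $NM$ separators in total are caused by the cost (none if $\bar c=0$). Hence the separators and the subpaths between them number at most $2(2NM-N)+N\leq 4NM$. Now delete the replaced subpaths. Each deletion increases this number by at most one, and there are at most $NM/R$ deletions. The nonempty subpaths that remain are the segments.
\end{proof}

\subsection{Finding subpaths with common end nodes}

Let $\Pi$ be a set of arcs, called \emph{portals}. If a segment contains at least two portals, then the subpath strictly between its first and its last portal, if nonempty, is called a \emph{piece}. An arc is \emph{loose} in $Y'_i$ if it belongs to a segment of $Y_i'$ but not to a piece of~$Y'_i$. Thus $Y_i'$ is partitioned into shortcuts, pieces and loose arcs. Let $J_e$ be the set of indices $i$ such that $e$ is loose in~$Y_i'$.

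\begin{lem}
\label{lemportal}
There is a set $\Pi$ of at most $10Mq$ portals such that $|J_e|\leq 2N/q$ for every arc $e\notin\Pi$.
\end{lem}
\begin{proof}
Order the arcs by their tails, breaking ties arbitrarily. Every path visits its arcs in this order. Scan the arcs and mark $e$ if at least $N/q$ segments contain $e$ and contain no arc marked earlier. A segment is counted for at most one marked arc, so at most $5NM/(N/q)=5Mq$ arcs are marked. Perform a second, independent scan in the reverse order, and let $\Pi$ consist of the arcs marked in either scan.

If $e\notin\Pi$ is loose in a path, then its segment has no portal before $e$ or has no portal after~$e$. Since $e$ was marked in neither scan, there are fewer than $N/q$ segments of each kind.
\end{proof}

We fix such a set $\Pi$. By Lemma~\ref{lemslack}(c), every piece $P$ of $Y_i'$ costs at most $\bar c/M$. In particular it is cheap, so if it leads from $u$ to~$v$, then
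\begin{equation}
0\leq \ell(P)-d(u,v)\leq x_i. \label{piece}
\end{equation}
The pieces with the same pair of end nodes form a \emph{class}. There are at most $|\Pi|^2$ classes, and each path has at most one piece in each class. Sort every class by nondecreasing length and cut it into consecutive \emph{groups} of $g$ pieces, where the last group may be smaller. Every group other than the first one of its class has a \emph{predecessor}, which consists of exactly $g$ pieces. The total number of pieces in the first groups is at most
\begin{equation}
g|\Pi|^2\leq 12800\,q^{33}\leq N/q. \label{first}
\end{equation}

Consider a group of exactly $g$ pieces from $u$ to $v$, and let $f_e$ be the number of its pieces that contain~$e$. Then $f$ is an integral $u$-$v$ flow of the even value~$g$. By the integrality of network flows (see, e.g.,~\cite{AMO93}), there is an integral $u$-$v$ flow $f'$ of value $g/2$ with $\lfloor f_e/2\rfloor\leq f'_e\leq\lceil f_e/2\rceil$ for all~$e$. The flow $f-f'$ satisfies the same bounds. As $G$ is acyclic, each of these two flows decomposes into $g/2$ paths from $u$ to~$v$. We call these two collections the \emph{halves} of the group, and their $g$ members its \emph{substitutes}. The substitutes have the same total length and the same total cost as the pieces of the group. This total cost is at most $g\bar c/M$, so every substitute is cheap.

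\subsection{Halving a list}

\begin{lem}
\label{lemhalf}
There is a list $\cY^*$ of at most $2N/3$ short paths such that $y_e(\cY^*)\leq y_e(\cY)+20/q$ for all $e\in A$ and $\bar c(\cY^*)\leq(1+20/q)\,\bar c$.
\end{lem}
\begin{proof}
We first choose a set $H\subseteq\{1,\dots,N\}$. The paths $Y_i'$, $i\in H$, are called \emph{hosts}. We require that
\begin{enumerate}
\item[(H1)] $N/2-N/q\leq |H|\leq N/2+N/q$;
\item[(H2)] every group contains at most $g/2+g/q$ pieces of hosts;
\item[(H3)] $|H\cap J_e|\leq|J_e|/2+N/q$ for every $e\in\Pi$;
\item[(H4)] the hosts carry at most half of the total cost $\sum_e c_e|J_e|$ of the loose arcs.
\end{enumerate}
Put each index in $H$ independently with probability $1/2$. By symmetry, (H4) holds with probability at least $1/2$. The pieces of a group belong to distinct paths, so by Hoeffding's inequality~\cite{H63} each inequality in (H2) fails with probability at most $\exp(-2g/q^2)=\exp(-4q)$. Each inequality in (H1) and (H3) fails with probability at most $\exp(-2N/q^2)\leq\exp(-4q)$. There are at most $2+5NM+10Mq$ of these inequalities, which is polynomial in $q$ because $N<(q+1)^{35}$. Hence a suitable $H$ exists if $q_0$ is large enough. We fix it.

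We now reroute the hosts at random. Pieces in the first groups stay unchanged. For every other group, independently, choose one of the two halves of its predecessor uniformly at random, number the paths of this half $0,\dots,g/2-1$, and choose a uniform shift $\sigma\in\{0,\dots,g/2-1\}$. Replace the $j$-th host piece of the group with the path numbered $(j+\sigma)\bmod (g/2)$. Each of these pieces is thus replaced with a uniformly distributed substitute of the predecessor. The pieces of one host lie in different classes, so their replacements are independent.

\emph{Loads.} Fix an arc $e$. We count the rerouted hosts containing $e$, for any outcome of the random choices. Shortcuts contribute at most $N/q$ by Lemma~\ref{lemslack}(b), and the first groups at most $N/q$ by~(\ref{first}). Loose arcs contribute at most $|J_e|/2+2N/q$, by (H3) if $e\in\Pi$ and by Lemma~\ref{lemportal} otherwise.

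Consider a predecessor with flow~$f$. If $f_e=0$, its substitutes contribute nothing. Otherwise they contribute at most $f_e/2+1/2+g/q$. Indeed, the first $g/2$ host pieces receive distinct paths of one half, and by (H2) there are at most $g/q$ further host pieces. If $f_e>0$, then all $g$ pieces of the predecessor span~$e$, as they have the same end nodes. Each of the $N$ paths has at most one piece spanning~$e$, so at most $N/g$ predecessors have $f_e>0$. Their error terms therefore add up to at most $(N/g)(1/2+g/q)\leq 2N/q$.

Loose arcs and pieces are disjoint parts of the original paths, so $|J_e|$ and all the numbers $f_e$ sum to at most $Ny_e(\cY)$. The number of rerouted hosts containing $e$ is thus at most
\begin{equation}
\frac N2\Big(y_e(\cY)+\frac{12}{q}\Big). \label{load}
\end{equation}

\emph{Costs.} The shortcuts cost at most $N\bar c/q$ in total, and so do the pieces in the first groups. The loose arcs are covered by (H4). By (H2), the expected cost of the substitutes taken from a predecessor is at most $1/2+1/q$ times the total cost of its pieces. The expected total cost of the rerouted hosts is therefore at most $(1/2+3/q)N\bar c$. By Markov's inequality, with probability at least $1/(q+1)$ their total cost is at most
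\begin{equation}
\frac N2\Big(1+\frac1q\Big)\Big(1+\frac6q\Big)\bar c. \label{cost}
\end{equation}

\emph{Lengths.} Let $P$ be a piece of a host $Y_i'$, leading from $u$ to $v$, which is replaced with a random substitute~$Q$. Put $Z=\ell(Q)-d(u,v)$. Since $Q$ is cheap, $Z\geq0$. The $g$ equally likely values of $Z$ sum to $\sum_{P'}(\ell(P')-d(u,v))$, where $P'$ ranges over the pieces of the predecessor. None of these pieces is longer than~$P$. By~(\ref{piece}), we get
\[
\mathbf{E}[Z]\leq\ell(P)-d(u,v)\leq x_i,\qquad Z\leq gx_i,\qquad
\mathbf{Var}[Z]\leq\mathbf{E}[Z^2]\leq gx_i^2.
\]
In particular, $\mathbf{E}[\ell(Q)]\leq\ell(P)$. If $x_i=0$, then $\ell(Q)=\ell(P)$ for all replaced pieces, and the host stays short. Let $x_i>0$, and let $p_i$ be the number of pieces of~$Y_i'$. By Lemma~\ref{lemslack}(a) and independence, the length of the rerouted host has expectation at most $L-Mx_i/R$ and variance at most $p_igx_i^2$. By Chebyshev's inequality, it exceeds $L$ with probability at most
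\[
\frac{p_igx_i^2}{(Mx_i/R)^2}=\frac{p_igR^2}{M^2}=\frac{p_i}{Mq^3}.
\]
As $\sum_ip_i\leq5NM$, the expected number of rerouted hosts that are not short is at most $5N/q^3$. This number exceeds $N/q$ with probability at most $5/q^2<1/(q+1)$.

Consequently, there is an outcome in which the total cost is at most~(\ref{cost}) and at most $N/q$ rerouted hosts are not short. Let $\cY^*$ consist of the short ones. By (H1), their number lies between $\frac N2(1-4/q)$ and $2N/3$. For $q\geq 20$ we have $(1-4/q)^{-1}\leq1+5/q$. Since $y_e(\cY)\leq1$, the bounds (\ref{load}) and~(\ref{cost}) give
\begin{align*}
y_e(\cY^*)&\leq(1+5/q)(y_e(\cY)+12/q)\leq y_e(\cY)+20/q,\\
\bar c(\cY^*)&\leq(1+5/q)(1+1/q)(1+6/q)\,\bar c\leq(1+20/q)\,\bar c. \qedhere
\end{align*}
\end{proof}

We can now prove the sparsification theorem. Let $\kappa=q_0$ and $K(\eps)=\lceil(\kappa/\eps)^{35}\rceil$. We have not tried to optimize the exponent.

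\begin{thm}
\label{thmsparse}
Let $G$ be an acyclic multidigraph with real arc lengths and nonnegative arc costs, and let $\eps\in(0,1]$. For every list $\cY$ of $s$-$t$ paths of length at most $L$, there is a list $\cY^*$ of at most $K(\eps)=O(\eps^{-35})$ $s$-$t$ paths of length at most $L$ such that
\[
y_e(\cY^*)\leq y_e(\cY)+\eps\quad\text{for all }e\in A,\qquad \bar c(\cY^*)\leq(1+\eps)\,\bar c(\cY).
\]
\end{thm}
\begin{proof}
Apply Lemma~\ref{lemhalf} as long as the current list has more than $K(\eps)$ members. This is allowed because $K(\eps)\geq q_0^{35}$. Let $N_1>\dots>N_r>K(\eps)$ be the sizes of the lists to which it is applied, and let $q_j=\lfloor N_j^{1/35}\rfloor\geq N_j^{1/35}/2$. Since $N_{j+1}\leq2N_j/3$,
\[
\sum_{j=1}^r\frac{20}{q_j}\leq\frac{40\,K(\eps)^{-1/35}}{1-(2/3)^{1/35}}\leq\frac{3500\,\eps}{\kappa}\leq\frac\eps2 .
\]
Hence every load grows by at most $\eps/2$, and the mean cost by a factor of at most $\exp(\eps/2)\leq1+\eps$.
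\end{proof}

The example in Appendix~\ref{app} shows that no bound independent of the graph is possible if the factor $1+\eps$ is replaced by~1, or if a second length constraint is imposed.

\section{The \textsc{Rec Rob SP} problem under the continuous budget}
\label{seccont}

In this section, the scenario set is $\cU(\Gamma^c)$ and $\Phi(X,k)$ is any of the three neighborhoods. We first derive the approximation scheme and then show that the exponent of its running time has to depend on the accuracy.

\subsection{Approximation scheme}

For $X\in\Phi$ and a list $\cY$ of paths from $\Phi(X,k)$, define
\[
\Psi(X,\cY)=C(X)+\max_{S\in\cU(\Gamma^c)}\sum_{e\in A}c^S_e\,y_e(\cY).
\]
In every scenario, the cheapest member of $\cY$ costs no more than the average. Therefore
\begin{equation}
F(X)\leq\Psi(X,\cY). \label{upper}
\end{equation}

\begin{lem}
\label{lemfew}
For every $X\in\Phi$ and $\eps\in(0,1]$, there is a list $\cY^*$ of at most $K(\eps)$ paths from $\Phi(X,k)$ such that $\Psi(X,\cY^*)\leq(1+\eps)F(X)+\eps\Gamma^c$.
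\end{lem}
\begin{proof}
The number $F(X)-C(X)$ is the value of the linear program
\[
\max\{z : S\in\cU(\Gamma^c),\ z\leq c^S(Y)\text{ for all }Y\in\Phi(X,k)\}.
\]
It has a rational optimal dual solution. The multipliers of the constraints $z\leq c^S(Y)$ form a probability distribution $\mu$ on $\Phi(X,k)$ with $\max_S\sum_Y\mu_Yc^S(Y)=F(X)-C(X)$. After clearing denominators, $\mu$ becomes a list $\cY$ with $\Psi(X,\cY)=F(X)$.

Membership in $\Phi(X,k)$ is a single length constraint $\ell(Y)\leq L$, with the following data:
\[
\begin{array}{l|ccc}
 & \ell_e\text{ for }e\in X & \ell_e\text{ for }e\notin X & L\\ \hline
\Phi^{\mathrm{incl}}(X,k) & 0 & 1 & k\\
\Phi^{\mathrm{excl}}(X,k) & -1 & 0 & k-|X|\\
\Phi^{\mathrm{sym}}(X,k) & -1 & 1 & k-|X|
\end{array}
\]
Apply Theorem~\ref{thmsparse} to $\cY$ with these lengths and the costs $\hat c_e$. Write $y_e=y_e(\cY)$ and $y^*_e=y_e(\cY^*)$. For every $S\in\cU(\Gamma^c)$,
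\begin{align*}
\sum_ec^S_ey^*_e&=\sum_e\hat c_ey_e^*+\sum_e(c^S_e-\hat c_e)y^*_e\\
&\leq(1+\eps)\sum_e\hat c_ey_e+\sum_e(c_e^S-\hat c_e)(y_e+\eps)
\leq(1+\eps)\sum_ec^S_ey_e+\eps\Gamma^c .
\end{align*}
It remains to maximize over $S$ and add $C(X)\geq 0$.
\end{proof}

Lemma~\ref{lemfew} shows that, in acyclic multidigraphs, the $m+1$ recovery paths in the mixed integer program of~\cite[Section~4.1]{JKZ} can be reduced to $K(\eps)$ paths, with the optimal value still bounded by~(\ref{guar}). A constant number of paths can also be optimized directly. We use the pebbling technique of Fortune, Hopcroft and Wyllie~\cite{FHW80} and enumerate the dual variable of the budget, as in~\cite{BS03}. Running times count arithmetic operations.

\begin{lem}
\label{lemdp}
For a given $K\geq1$, one can minimize $\Psi(X,\cY)$ over all $X\in\Phi$ and all lists $\cY$ of $K$ paths from $\Phi(X,k)$ in $m^{O(K)}$ time.
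\end{lem}
\begin{proof}
By linear programming duality,
\begin{equation}
\Psi(X,\cY)=\min_{\theta\geq0}\Big(\Gamma^c\theta+C(X)+\sum_{e\in A}\big(\hat c_e\,y_e(\cY)+\Delta_e\max\{0,y_e(\cY)-\theta\}\big)\Big). \label{dual}
\end{equation}
The function of $\theta$ in~(\ref{dual}) is piecewise linear, has its breakpoints in $\{0,\frac1K,\dots,1\}$, and is nondecreasing for $\theta\geq1$. It thus suffices to try these $K+1$ values. For a fixed~$\theta$, the contribution of an arc depends only on which of the paths $X,Y_1,\dots,Y_K$ contain it, and it is zero for an unused arc.

We move $K+1$ tokens from $s$ to $t$, one for each path. A \emph{state} consists of the positions of the tokens and counters $r_1,\dots,r_K\in\{0,\dots,k\}$. Initially all tokens are at $s$ and all counters are zero. In a transition, we take the smallest occupied node $v\neq t$ and move all the tokens at~$v$ simultaneously, each along some arc leaving~$v$. No token has left $v$ before and none can reach $v$ later. This transition therefore determines, for every arc leaving~$v$, exactly which paths contain it. Its cost is the contribution of these arcs to~(\ref{dual}). The counter $r_i$ is increased by the number of these arcs that lie in $Y_i\setminus X$, in $X\setminus Y_i$, or in either set, according to the neighborhood. The transition is forbidden if some counter would exceed~$k$.

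The sequences of transitions that bring all tokens to $t$ correspond exactly to the tuples $(X,Y_1,\dots,Y_K)$ with $Y_i\in\Phi(X,k)$ for all~$i$. The state graph is acyclic and has at most $|V|^{K+1}(k+1)^K$ states, each with at most $m^{K+1}$ transitions. Since $|V|\leq m+1$ and $k\leq m$, a shortest path in it can be found in $m^{O(K)}$ time.
\end{proof}

We arrive at the main result.

\begin{thm}
\label{thmmain}
Consider \textsc{Rec Rob SP} under $\cU(\Gamma^c)$ in an acyclic multidigraph, with $\Phi^{\mathrm{incl}}(X,k)$, $\Phi^{\mathrm{excl}}(X,k)$ or $\Phi^{\mathrm{sym}}(X,k)$, where $k$ is part of the input. For every $\eps\in(0,1]$, a path $X\in\Phi$ with
\[
F(X)\leq(1+\eps)\OPT+\eps\Gamma^c
\]
can be computed deterministically in $m^{O(\eps^{-35})}$ time. The algorithm also returns $O(\eps^{-35})$ paths from $\Phi(X,k)$ such that, in every scenario, recovering to the cheapest of them meets this bound.
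\end{thm}
\begin{proof}
Run the algorithm of Lemma~\ref{lemdp} for $K=1,\dots,K(\eps)$ and return the best pair $(X,\cY)$. Lemma~\ref{lemfew}, applied to an optimal first-stage path, gives $\Psi(X,\cY)\leq(1+\eps)\OPT+\eps\Gamma^c$. Both claims now follow as in~(\ref{upper}).
\end{proof}

Using the accuracy $\eps/(1+\lambda)$ in Theorem~\ref{thmmain}, we get the following corollary.

\begin{cor}
\label{corptas}
On acyclic instances with $\Gamma^c\leq\lambda\,\OPT$, the \textsc{Rec Rob SP} problem under $\cU(\Gamma^c)$ is approximable within $1+\eps$ in $m^{O(((1+\lambda)/\eps)^{35})}$ time. In particular, it has a PTAS for every fixed~$\lambda$.
\end{cor}

The assumption of Corollary~\ref{corptas} can often be checked in advance. It holds if $\Gamma^c$ is at most $\lambda$ times the optimum for the nominal costs, which is computable by~\cite{JKZ}. It holds if some $s$-$t$ cut consists of at most $\lambda$ arcs, each with $\Delta_e\geq\Gamma^c/\lambda$, because the adversary can then add $\Gamma^c/\lambda$ to every path. Finally, the ratio $1/(1-\gamma)$ in~\cite[Section~4.3]{JKZ} is proved for a path $\hat X$ with $\Gamma^c\leq\gamma F(\hat X)$. In that case $\Gamma^c\leq\frac{\gamma}{1-\gamma}\OPT$, so the corollary applies with $\lambda=\gamma/(1-\gamma)$.

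Theorem~\ref{thmmain} also holds for a weighted budget $\sum_ew_e(c_e^S-\hat c_e)\leq\Gamma$ with rational $w_e>0$, if $\Gamma^c$ in the guarantee is replaced by the largest total deviation of a scenario. The proof of Lemma~\ref{lemfew} is unchanged. In~(\ref{dual}), the first term becomes $\Gamma\theta$ and the last one $\Delta_e\max\{0,y_e(\cY)-w_e\theta\}$, and we try the values $\theta=j/(Kw_e)$ for $j=0,\dots,K$ and $e\in A$. The choice $w_e=1/\Delta_e$ on the uncertain arcs covers the convex hull of $\cU(\Gamma^d)$.

\subsection{Hardness result}

The next reduction adapts the construction of~\cite[Lemma~2]{JKZb}, in which the first-stage path makes a recovery path available by sharing arcs with it.

\begin{thm}
\label{thmw1}
Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is no computable function $\varphi$ such that the bound~(\ref{guar}) can be achieved in time $\varphi(\eps)\cdot|\mathcal{I}|^{O(1)}$, where $|\mathcal I|$ is the size of the instance. This holds for each of the three neighborhoods, even for layered digraphs with $\Gamma^c\leq\OPT$.
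\end{thm}
\begin{proof}
We reduce from \textsc{Multicolored Clique}, which is W[1]-hard (see, e.g.,~\cite{CFK15}). We are given a graph whose vertices are partitioned into $r\geq3$ nonempty independent sets, called colors, and we ask for a clique with one vertex of each color. Let $h_1,\dots,h_p$ be the edges of the graph, and put $b=2p+1$ and $\rho=\binom r2$.

Create nodes $s,z_0,\dots,z_r=t$ and the arc $(s,z_0)$. For every vertex of color $i$, add a \emph{branch}, which is a path of $b$ arcs from $z_{i-1}$ to~$z_i$. For every pair of colors $i<j$, add a node $w_{ij}$ and the arc $(s,w_{ij})$. For every edge between the colors $i$ and $j$, add a \emph{lane}, which is a path of $rb$ arcs from $w_{ij}$ to~$t$. Whenever a vertex of color $i$ is an end of the edge $h_a$, identify arc number $2a$ of its branch with arc number $(i-1)b+2a$ of the lane of~$h_a$, together with their end nodes. The digraph is layered. Different identifications involve different internal nodes, so the branches remain internally disjoint from each other, and so do the lanes.

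The first-stage cost is 0 on the branches, 1 on $(s,z_0)$, and 2 on all other arcs. The nominal cost is 0 on the lanes and on the arcs $(s,w_{ij})$, and 1 on all other arcs. The arcs $(s,w_{ij})$ have $\Delta_e=1$, and all other arcs have $\Delta_e=0$. We set $\Gamma^c=1$ and $k=rb-1$ for the arc inclusion neighborhood. The other neighborhoods are covered by~(\ref{layered}). All $s$-$t$ paths have $rb+1$ arcs, so $Y\in\Phi(X,k)$ if and only if $|X\cap Y|\geq2$.

A path $X$ with $C(X)<2$ has $C(X)=1$ and selects one vertex of each color. In particular, $\OPT\geq1=\Gamma^c$. A path of nominal cost less than 1 consists of an arc $(s,w_{ij})$ and a lane. It belongs to $\Phi(X,k)$ exactly when both ends of the corresponding edge are selected. Suppose that the selected vertices induce $\nu$ edges. If $\nu=0$, then $F(X)\geq2$. Otherwise the available lanes are entered through $\nu$ different uncertain arcs, the worst scenario spreads the budget evenly over them, and $F(X)=1+1/\nu$.

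Hence $F(X)=1+1/\rho$ if $X$ selects a clique, and $F(X)\geq1+1/(\rho-1)$ for every other path. Take $\eps=1/(3\rho^2)$. If a clique exists, then (\ref{guar}) is at most $1+1/\rho+1/\rho^2<1+1/(\rho-1)$, so the computed path selects a clique. As $\eps$ depends only on~$r$, this would solve \textsc{Multicolored Clique} in fixed-parameter time.
\end{proof}

\section{The \textsc{Rec Rob SP} problem under the discrete budget}
\label{secdisc}

In this section, we show that Theorem~\ref{thmmain} does not extend from the convex hull of $\cU(\Gamma^d)$ to the set $\cU(\Gamma^d)$ itself. We use the following problem. In \textsc{Interval Selection}, each of several jobs has a nonempty set of open intervals $(a,b)$ with integer ends $0\leq a<b\leq T$. We ask whether one interval can be chosen for each job so that the chosen intervals are pairwise disjoint.

This problem is known to be strongly NP-complete (see, e.g.,~\cite{S99}). For completeness, take a CNF formula in which every literal occurs. Number the literal occurrences $1,\dots,T$ so that the occurrences of each literal are consecutive, and give occurrence $j$ the interval $(j-1,j)$. A clause is a job with the intervals of its occurrences. A variable is a job with two intervals, each covering exactly the occurrences of one of its literals. Choosing such an interval declares the literal false. A disjoint selection then exists if and only if the formula is satisfiable.

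\begin{thm}
\label{thmdisc}
For each of the three neighborhoods, it is NP-hard to distinguish between $\OPT\leq1$ and $\OPT\geq2$ for \textsc{Rec Rob SP} under $\cU(\Gamma^d)$ in layered arc series-parallel multidigraphs, where $k$ is part of the input, even if $\Gamma^d=2$ and $C_e,\hat c_e,\Delta_e\in\{0,1,2\}$ for all $e\in A$.
\end{thm}
\begin{proof}
By~(\ref{layered}), it suffices to consider the arc inclusion neighborhood. Given an instance of \textsc{Interval Selection}, put $k=2T+1$. The gadget of an interval $(a,b)$ consists of a \emph{main path} $v_0,v_1,\dots,v_{k+1}$, a \emph{short bypass} of $b$ arcs from $v_0$ to $v_b$, and a \emph{long bypass} of $k-a$ arcs from $v_0$ to~$v_{k-a}$. Since $b<k-a$, the gadget is arc series-parallel, and it is clearly layered. We compose the gadgets of each job in parallel and the jobs in series.

The first-stage cost is 0 on the main paths and 2 on the bypasses. The first arc of each short bypass has nominal cost~1, and all other nominal costs are~0. The first arc of each main path has $\Delta_e=2$, and all other arcs have $\Delta_e=0$.

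A path $X$ with $C(X)<2$ consists of main paths, and so it selects one interval for each job. A path in $\Phi(X,k)$ visits the same gadgets as~$X$, because changing a gadget requires $k+1$ new arcs.

Suppose that the selected intervals are pairwise disjoint. If no arc of $X$ deviates, then $X$ itself has second-stage cost~0. If one arc deviates, we take the corresponding long bypass, again at cost~0. If two arcs deviate, call their intervals $(a,b)$ and $(a',b')$, where $b'\leq a$. We take the long bypass of $(a,b)$ and the short bypass of $(a',b')$. This adds $k-a+b'\leq k$ arcs and costs~1. Thus $F(X)\leq1$.

Suppose that two selected intervals $(a,b)$ and $(a',b')$ intersect, so that $b'>a$ and $b>a'$. Raise the costs of their two uncertain arcs to~2. A recovery path of cost less than 2 must use a bypass in both gadgets, and at least one of these bypasses must be long. It then has at least $\min\{k-a+b',\,k-a'+b\}>k$ new arcs, which is impossible. Thus $F(X)\geq2$.
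\end{proof}

It follows that \textsc{Rec Rob SP} under $\cU(\Gamma^d)$ is strongly NP-hard in arc series-parallel multidigraphs, and not approximable there within any factor below 2 unless $\mathrm{P}=\mathrm{NP}$. In these instances the total deviation of a scenario is at most~4. The analogue of~(\ref{guar}), namely $(1+\eps)\OPT+4\eps$, is therefore NP-hard to achieve for every $\eps<1/5$.

\section{Conclusion}

We have shown that the recoverable robust shortest path problem in acyclic multidigraphs with a continuous budget can be solved in polynomial time up to a factor $1+\eps$ and an additive error $\eps\Gamma^c$, for every fixed $\eps>0$. This gives a PTAS when the budget is at most a constant multiple of the optimum. The reason is that length-bounded paths in acyclic digraphs can be sparsified to a number of paths that depends only on the accuracy. Under standard complexity assumptions, the scheme can be neither made efficient nor extended to the discrete budget.

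The exponent 35 makes the algorithm a theoretical one, and the true order of $K(\eps)$ remains open. A small bound would justify much smaller mixed integer programs. It would also be interesting to know whether, for a fixed $\eps$, a number of recovery paths linear in $1+\Gamma^c/\OPT$ gives the ratio $1+\eps$, and whether Theorem~\ref{thmsparse} holds for nonnegative lengths in digraphs with cycles.

\appendix

\section{Appendix}
\label{app}

We give an example in which $\Omega(\log m)$ paths are needed if Theorem~\ref{thmsparse} is required to respect two length constraints, or to keep the mean cost from increasing at all.

Fix $K\geq1$, let $N=2K$, and let $B_1,\dots,B_J$ be all the $K$-element subsets of $\{1,\dots,N\}$. Create nodes $(i,j)$ for $1\le i\leq N$ and $0\leq j\leq J$, with arcs of length zero from $s$ to each $(i,0)$ and from each $(i,J)$ to~$t$. For every $j\geq1$, add an arc $(u_j,v_j)$ of length zero. If $i\in B_j$, add an arc of length $iN^j$ from $(i,j-1)$ to $u_j$ and an arc of length $-iN^j$ from $v_j$ to $(i,j)$. If $i\notin B_j$, join $(i,j-1)$ to $(i,j)$ by a path of three arcs of length zero. The digraph is layered and has $m=2^{O(K)}$ arcs.

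A path through $(i_0,0),\dots,(i_J,J)$ has length $\sum_j(i_{j-1}-i_j)N^j$. Since $|i_{j-1}-i_j|<N$, this is zero only if $i_0=\dots=i_J$. Let $\cY$ consist of the $N$ paths of length zero. Its load on each arc $(u_j,v_j)$ is $1/2$. On the other hand, any list of at most $K$ paths of length zero has load 1 on one of these arcs. Thus, for $\eps<1/2$, more than $K$ paths are needed under the two constraints $\ell(Y)\leq0$ and $-\ell(Y)\leq0$.

Now keep only the constraint $\ell(Y)\leq0$, and define the costs $c_e=N^{J+1}-\ell_e\geq0$. All $s$-$t$ paths have the same number of arcs, so $c(Y)+\ell(Y)$ is constant. A list of short paths with mean cost at most $\bar c(\cY)$ must then consist of paths of length zero, and again more than $K$ paths are needed.

\end{document}
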